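\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\rm T}}
\newcommand{\lmax}{\lambda_{\max}}

\title{When Strong Rules Are Safe: Error Bounds and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sparse regression solvers commonly use the sequential strong rule to discard features before optimization. The rule is a heuristic and can discard a feature that belongs to the solution. Its inventors observed that such errors occur when the number of features $p$ is close to the sample size $n$ and disappear when $p$ is much larger, but their sufficient condition for correctness requires $p\le n$. In this paper, we determine when the rule is correct for independent Gaussian features. There are two thresholds. For $p\ge n^{9/8+\epsilon}$, with high probability no irrelevant feature is wrongly discarded anywhere on the regularization grid. The relevant features and the response may be arbitrary, and the result extends to every $\ell_1/\ell_q$ norm. For polynomially large $p\ge n^{2+\epsilon}$, in a linear model with bounded signal-to-noise ratio, the Lasso rule makes no error at all with high probability. We show that both exponents are sharp on standard grids, and we determine the exponent of the worst-case number of errors. The proofs rest on a pair of variational inequalities from safe screening. They imply that a wrongly discarded feature has three times the critical correlation with a short vector built from the problem without that feature.
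\end{abstract}

\section{Introduction}

Sparsity-inducing penalties are a standard tool for regression with many more features than samples. Given a response $y\in\R^n$ and a matrix $X=[X_1,\ldots,X_s]\in\R^{n\times p}$ whose columns form $s$ groups, the $\ell_1/\ell_q$-regularized problem is
\begin{equation}\label{eq:primal}
\min_{w}\ \frac12\Big\|y-\sum_{i=1}^sX_iw_i\Big\|_2^2+\lambda\sum_{i=1}^s\|w_i\|_q,\qquad 1\le q\le\infty .
\end{equation}
The Lasso is the case in which each group is one column $x_i$. Let $1/q+1/\bar q=1$. The solution vanishes for $\lambda\ge\lmax:=\max_i\|X_i\T y\|_{\bar q}$, and in practice one solves \eqref{eq:primal} on a grid
\begin{equation}\label{eq:grid}
\lambda_k=a_k\lmax,\qquad 1=a_0>a_1>\cdots>a_K>0 .
\end{equation}
For example, when $p>n$ the package glmnet \cite{glmnet} uses 100 geometrically spaced ratios $a_k$ ending at $0.01$.

\subsection{Strong Rules for (\ref{eq:primal})}

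Write $r(\lambda)$ for the optimal residual. Consider a step of the grid from $\lambda'=\lambda_{k-1}$ to $\lambda=\lambda_k$. The sequential strong rule of Tibshirani \emph{et al.}\ \cite{strong} discards group $j$ if
\begin{equation}\tag{S}\label{eq:rule}
\|X_j\T r(\lambda')\|_{\bar q}<2\lambda-\lambda' .
\end{equation}
We call the pair $(j,k)$ an \emph{error} if \eqref{eq:rule} holds and some solution at $\lambda$ has $w_j\ne0$.

The rule is derived from the \emph{unit slope bound}, the assumption that $X_j\T r(\lambda)$ is 1-Lipschitz in $\lambda$. This assumption can fail, so solvers check the optimality conditions of all discarded groups after every step. In the simulations of \cite{strong}, errors were rare, occurred mainly for $p$ near $n$, and were absent for $p\gg n$. The guarantee given there assumes that $(X\T X)^{-1}$ exists and is diagonally dominant, which excludes every problem with $p>n$.

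This leaves a basic question. \emph{Why does the strong rule become reliable when $p\gg n$, and how large must $p$ be?} We answer it for independent Gaussian features.

\subsection{Main Contributions}

Our contributions fall into two parts.
\begin{enumerate}
\item We prove upper bounds on the errors along the whole grid. Suppose $G$ of the groups are Gaussian and independent of the rest of the data. For every $q$ and every group size, the probability of an error on these groups is at most $Kn^9/G^8+2/G$, up to constant and logarithmic factors (Theorem~\ref{thm:null}). We then treat all features of the Lasso in a Gaussian linear model with bounded signal-to-noise ratio and $p=n^{\alpha+o(1)}$, $\alpha>1$. There are at most $n^{9-8\alpha+o(1)}$ errors on features with zero or small coefficients, and at most $n^{2-\alpha+o(1)}$ errors in total (Theorem~\ref{thm:all}). No sparsity is assumed.

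\item We prove matching lower bounds (Theorem~\ref{thm:lower}). On standard grids, including that of glmnet, there are sparse signals that cause errors on irrelevant features whenever $1\le\alpha<9/8$, and on relevant features whenever $1\le\alpha<2$. The unit slope bound itself fails even for $\alpha>2$ (Remark~\ref{rem:slope}), so it does not explain the success of the rule.
\end{enumerate}

The starting point is the sensitivity analysis of Wang, Liu and Ye \cite{smin}. They write the dual solution as a projection of $y/\lambda$ and add the variational inequalities at two values of $\lambda$ to confine it to a ball. We add the same inequalities with weights that eliminate $y$, and apply them to the problem with one group removed. An error then forces that group to have correlation above 3 with a vector no longer than the dual solution. Correlation 1 with such a vector has probability at most about $n/p$, so correlation 3 has probability at most about $(n/p)^9$. Summing over $p$ features gives the threshold $n^{9/8}$.

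\subsection{Related Work}

We review three lines of work.

Safe Screening: Rules that never err were introduced in \cite{safe} and sharpened in \cite{smin,sasvi,edpp,gap}. The pair of variational inequalities that we use appears in \cite{smin,sasvi}. These papers construct new tests and do not bound the error probability of \eqref{eq:rule}.

Heuristic Screening: The strong rule has been extended to SLOPE \cite{slope}, refined with second-order information \cite{hessian}, and combined with safe rules \cite{hybrid}. These methods all keep the optimality check. We are not aware of an earlier guarantee for \eqref{eq:rule} that holds for $p>n$ without restricting the size of the active set.

The Lasso with Gaussian Design: The irrepresentable condition implies the unit slope bound while the active set equals a prescribed set. For Gaussian designs it holds for sets of size up to about $n/(2\log p)$ \cite{wainwright}. Our bounds allow data-dependent active sets of any size. Leaving out a feature is a known device \cite{elkaroui,jm}, and Lemma~\ref{lem:radius} is a version of the classical inradius bound for random polytopes \cite{gluskin}. Lemma~\ref{lem:mono} plays the role of the monotonicity of the active set size, which was proved in \cite{mmb} for $p$ proportional to $n$.

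\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $P_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. For a step from $\lambda'$ to $\lambda$ we put $\rho=\lambda/\lambda'$. We assume $n\ge2$ and $y\ne0$. The abbreviation w.h.p.\ means with probability tending to one as $n\to\infty$. Bounds $O(\cdot)$ and $o(\cdot)$ on random quantities are meant to hold w.h.p. We use standard Gaussian tail bounds, and the fact that the singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}.

\section{The Geometry of a Screening Error}

This section is deterministic. Let $\F=\{\theta:\|X_i\T\theta\|_{\bar q}\le1\text{ for all }i\}$. By duality (see, e.g., \cite{smin}), every solution $w$ of \eqref{eq:primal} satisfies
\begin{equation}\label{eq:kkt}
r(\lambda)=\lambda\theta(\lambda),\qquad \theta(\lambda):=P_{\F}(y/\lambda),\qquad
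w_j\ne0\ \Rightarrow\ \|X_j\T\theta(\lambda)\|_{\bar q}=1 .
\end{equation}
Let $\F^j\supseteq\F$, $\theta^j$ and $r^j$ be the same objects for the problem with group $j$ deleted and the same response. All feasible sets contain $0$, so all residuals have norm at most $\|y\|$.

\subsection{Comparing Two Dual Solutions}

For $\lambda<\lambda'$ define
\begin{equation}\label{eq:mu}
m^j=\frac{(1+\rho)\theta^j(\lambda)-2\theta^j(\lambda')}{1-\rho},\qquad
u^j=\frac{r^j(\lambda')-r^j(\lambda)}{\lambda'-\lambda}.
\end{equation}
The following lemma shows that both vectors are short, however small the step is.

\begin{lemma}\label{lem:ball}
Let $\theta=\theta^j(\lambda)$ and $\theta'=\theta^j(\lambda')$. Then
\begin{enumerate}
\item[(i)] $\|m^j\|\le\|\theta\|$ and $\|u^j\|\le\|\theta\|$;
\item[(ii)] $\|\theta-\theta'\|^2\le\|\theta\|^2-\|\theta'\|^2$;
\item[(iii)] $\|\theta-\theta'\|\le(1/\rho-1)\|\theta'\|$.
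\end{enumerate}
The same statements hold when no group is deleted.
\end{lemma}

\begin{proof}
The variational inequalities of the two projections are
\[
\ip{y-\lambda\theta}{\theta'-\theta}\le0,\qquad \ip{y-\lambda'\theta'}{\theta-\theta'}\le0 .
\]
Adding them and dividing by $\lambda'$ gives
\begin{equation}\label{eq:vi}
\ip{\theta'-\rho\theta}{\theta-\theta'}\ge0 .
\end{equation}
The two factors equal $\frac{1-\rho}2(\theta-m^j)$ and $\frac{1-\rho}2(\theta+m^j)$, so $\|m^j\|\le\|\theta\|$. Since $u^j=(\theta-m^j)/2$, (i) follows. Inequality \eqref{eq:vi} can also be written as $\rho\|\theta-\theta'\|^2\le(1-\rho)\ip{\theta'}{\theta-\theta'}$. The inner product on the right is therefore nonnegative, which gives (ii). The Cauchy--Schwarz inequality gives (iii).
\end{proof}

\subsection{Leaving One Group Out}

We now express an error on group $j$ through the path of the problem without that group.

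\begin{lemma}\label{lem:loo}
Let $\nu>0$. If $\|X_j\T\theta^j(\nu)\|_{\bar q}\le1$, then $\theta(\nu)=\theta^j(\nu)$. Otherwise every solution at $\nu$ has $w_j\ne0$. In both cases $\|X_j\T\theta(\nu)\|_{\bar q}=\min\{1,\|X_j\T\theta^j(\nu)\|_{\bar q}\}$.
\end{lemma}

\begin{proof}
In the first case $\theta^j(\nu)\in\F\subseteq\F^j$, so it is also the projection onto $\F$. In the second case, a solution with $w_j=0$ would solve the reduced problem. This would give $\theta^j(\nu)=\theta(\nu)\in\F$, a contradiction. The last statement follows from \eqref{eq:kkt}.
\end{proof}

\begin{theorem}\label{thm:three}
If the rule errs on group $j$ at the step from $\lambda'$ to $\lambda$, then $\theta^j(\lambda')=\theta(\lambda')$,
\begin{equation}\label{eq:error}
\|X_j\T\theta^j(\lambda')\|_{\bar q}<2\rho-1,\qquad \|X_j\T\theta^j(\lambda)\|_{\bar q}\ge1,
\end{equation}
and
\begin{equation}\label{eq:three}
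\|X_j\T m^j\|_{\bar q}>3 .
\end{equation}
Conversely, if both inequalities in \eqref{eq:error} hold strictly, the rule errs.
\end{theorem}

\begin{proof}
Rule \eqref{eq:rule} reads $\|X_j\T\theta(\lambda')\|_{\bar q}<2\rho-1$, and $2\rho-1<1$. Thus everything except \eqref{eq:three} follows from Lemma~\ref{lem:loo} and \eqref{eq:kkt}. By \eqref{eq:mu}, \eqref{eq:error} and the triangle inequality,
\[
(1-\rho)\|X_j\T m^j\|_{\bar q}>(1+\rho)-2(2\rho-1)=3(1-\rho).\qedhere
\]
\end{proof}

\section{Errors on Irrelevant Groups for the $\ell_1/\ell_q$-Regularized Problems}

In this section, $G\ge2$ of the groups have a common size $d$ and independent $N(0,1)$ entries. We call them the Gaussian groups. Section~\ref{sec:radius} shows that they make every dual feasible point short. Section~\ref{sec:null} combines this with Theorem~\ref{thm:three}.

\subsection{Estimating the Size of the Dual Feasible Set}\label{sec:radius}

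Put $\omega=12n(\log G)/G$ and suppose $\omega\le1/2$. This forces $G\ge\max\{n,200\}$. For $g\sim N(0,I_d)$ and $Z\sim N(0,1)$, define $t$ and $z$ by
\[
\PP(\|g\|_{\bar q}>t)=\PP(|Z|>z)=\omega .
\]
We use the theorem of Lata{\l}a and Oleszkiewicz \cite{lo}: if a closed symmetric convex set and a symmetric slab have the same Gaussian measure, then after dilation by any $\kappa\ge1$ the set has at least the measure of the slab. It gives
\begin{equation}\label{eq:dilate}
\PP(\|g\|_{\bar q}>\kappa t)\le\PP(|Z|>\kappa z)\le e^{-\kappa^2z^2/2}\qquad(\kappa\ge1).
\end{equation}

\begin{lemma}\label{lem:radius}
With probability at least $1-2/G$, for every $j$ and every $\theta\in\F^j$,
\[
\|\theta\|\le R:=\frac1{t(1-1/G)} .
\]
\end{lemma}

\begin{proof}
Take a $G^{-3}$-net of the unit sphere with at most $(3G^3)^n\le G^{4n}$ points. For a fixed point $h$ of the net, the probability that at most one Gaussian group has $\|X_i\T h\|_{\bar q}>t$ is at most
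\[
G(1-\omega)^{G-1}\le Ge^{-\omega G/2}=G^{1-6n}.
\]
So with probability at least $1-1/G$, every point of the net has two such groups.

Since $z\ge0.67$, \eqref{eq:dilate} shows that all $nG$ rows of the Gaussian groups have $\ell_{\bar q}$ norm at most $Gt$, except with probability $G^2e^{-G^2/5}\le1/G$. In that case $\|X_i\T h\|_{\bar q}\le G^2t\|h\|$ for all $h$. On both events, every unit vector $h$ has two Gaussian groups with $\|X_i\T h\|_{\bar q}>t-t/G$. At least one of them is not group $j$, and its constraint gives the bound.
\end{proof}

\subsection{Estimating the Probability of an Error}\label{sec:null}

The vector $m^j$ still depends on $X_j$ through $\lmax$. The next lemma shows that this dependence costs one extra Gaussian direction.

\begin{lemma}\label{lem:gauss}
Let $\Gamma\in\R^{n\times d}$ be standard Gaussian and independent of a $\sigma$-field $\mathcal H$, and let $y$ be $\mathcal H$-measurable. Let $h\in\R^n$ be measurable with respect to $\mathcal H$ and $\Gamma\T y$. Then
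\[
\Gamma\T h=\|h\|\,(g'\cos\varphi+g''\sin\varphi)
\]
for a random angle $\varphi$ and independent $g',g''\sim N(0,I_d)$. If $d=1$, then for all $x>0$,
\begin{equation}\label{eq:tail}
\PP(|\Gamma\T h|>x\|h\|)\le e^{-x^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $h=\|h\|(\bar y\cos\varphi+\bar h\sin\varphi)$, where $\bar y=y/\|y\|$ and $\bar h$ is a measurably chosen unit vector orthogonal to $y$. Set $g'=\Gamma\T\bar y$ and $g''=\Gamma\T\bar h$. Given $\mathcal H$ and $g'$, the vector $\bar h$ is fixed and the part of $\Gamma$ orthogonal to $y$ is still standard Gaussian. Hence $g''$ is conditionally $N(0,I_d)$. For $d=1$, use $\PP(g'^2+g''^2>x^2)=e^{-x^2/2}$.
\end{proof}

\begin{theorem}\label{thm:null}
Suppose the Gaussian groups are jointly independent of $y$ and the other groups, which are arbitrary. For every $q$, $d$ and grid \eqref{eq:grid}, the probability that the rule errs on some Gaussian group at some step is at most
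\[
\frac2G+CK\,\frac{n^9(\log G)^{14}}{G^8},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
If $\omega>1/2$, the bound exceeds one for a suitable $C$. Otherwise, fix a Gaussian group $j$ and a step. Apply Lemma~\ref{lem:gauss} with $\Gamma=X_j$, $h=m^j$, and $\mathcal H$ generated by $y$ and $(X_i)_{i\ne j}$. On the event of Lemma~\ref{lem:radius}, Lemma~\ref{lem:ball} gives $\|m^j\|\le R$. By \eqref{eq:three}, an error on this event implies
\begin{equation}\label{eq:circle}
\max_\varphi\|g'\cos\varphi+g''\sin\varphi\|_{\bar q}>3t(1-1/G).
\end{equation}
Let $J=\lceil\sqrt{\log G}\rceil$. The regular $2J$-gon inscribed in the unit circle contains the disc of radius $\cos(\pi/2J)$. By convexity, \eqref{eq:circle} implies that at one of the angles $\pi l/J$, $0\le l<J$, the norm exceeds $\kappa t$, where $\kappa=3(1-1/G)\cos(\pi/2J)\ge1$. By \eqref{eq:dilate}, this has probability at most $Je^{-\kappa^2z^2/2}$.

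We have $z^2\le2\log(1/\omega)\le2\log G$ and $\kappa^2\ge9-O(1/\log G)$, so $\kappa^2z^2\ge9z^2-O(1)$. The Mills ratio bound $\omega\ge\sqrt{2/\pi}\,e^{-z^2/2}/(1+z)$ now gives
\[
Je^{-\kappa^2z^2/2}\le C'J(1+z)^9\omega^9\le C(\log G)^{14}(n/G)^9 .
\]
Sum over the $G$ groups and $K$ steps, and add the failure probability of Lemma~\ref{lem:radius}.
\end{proof}

In particular, if $G\ge n^{9/8+\epsilon}$ and $K=n^{o(1)}$, then w.h.p.\ no Gaussian group is wrongly discarded.

\section{Errors on All Features for the Lasso}\label{sec:all}

A relevant feature is not independent of the response, so it needs a further argument. From now on we consider the Lasso on a fixed grid \eqref{eq:grid}, in the model
\begin{equation}\label{eq:model}
y=X\beta+\sigma\xi,\qquad \sigma>0,\qquad \|\beta\|\le M\sigma,\qquad p=n^{\alpha+o(1)} .
\end{equation}
Here $X$ and $\xi$ have independent $N(0,1)$ entries, $\beta$ is any deterministic sequence of vectors, and $M$ and $\alpha$ are fixed.

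\subsection{Properties of the Model}

We need two decompositions. For the first, let $e_j=y-\sum_{i\ne j}\beta_ix_i=\beta_jx_j+\sigma\xi$ and $g_j=(\sigma x_j-\beta_j\xi)/\sqrt{\sigma^2+\beta_j^2}$. Then
\begin{equation}\label{eq:split}
x_j=\frac{\beta_j}\sigma\,\xi+\sqrt{1+\beta_j^2/\sigma^2}\;g_j .
\end{equation}

\begin{lemma}\label{lem:gj}
If $h$ is a function of $y$, $(x_i)_{i\ne j}$ and $\lmax$, then $\PP(|\ip{g_j}h|>x\|h\|)\le e^{-x^2/2}$ for all $x>0$.
\end{lemma}

\begin{proof}
The vector $g_j$ is standard Gaussian and independent of $e_j$ and $(x_i)_{i\ne j}$. These generate the same $\sigma$-field $\mathcal H$ as $y$ and $(x_i)_{i\ne j}$. Since $x_j$ is a linear combination of $e_j$ and $g_j$, the value $\lmax$ is determined by $\mathcal H$ and $\ip{g_j}y$. Apply \eqref{eq:tail}.
\end{proof}

The second decomposition locates $\lmax$.

\begin{lemma}\label{lem:lmax}
Let $v^2=\|\beta\|^2+\sigma^2$. On an enlarged probability space there is $Z\sim N(0,I_p)$ such that
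\[
X\T y=(1+o(1))\,n\beta+(1+o(1))\,v\sqrt n\,Z ,
\]
where both $o(1)$ terms are scalars.
\end{lemma}

\begin{proof}
Put $A=[X,\xi]$ and $\bar\beta=(\beta,\sigma)$, and let $\Pi$ be the projection orthogonal to $\bar\beta$. Then $A=y\bar\beta\T/v^2+A\Pi$, and $A\Pi$ is independent of $y=A\bar\beta$. Hence, for some $\bar Z\sim N(0,I_{p+1})$,
\[
A\T y=\frac{\|y\|^2}{v^2}\bar\beta+\|y\|\,\Pi\bar Z
=\frac{\|y\|(\|y\|-\ip{\bar\beta}{\bar Z})}{v^2}\bar\beta+\|y\|\bar Z .
\]
Finally, $\|y\|=(1+o(1))v\sqrt n$ and $\ip{\bar\beta}{\bar Z}=o(v\sqrt n)$.
\end{proof}

For the rest of Section~\ref{sec:all}, assume $\alpha>1$. Rescaling $y$ does not change the errors, so we take $\sigma=1$. Constants $C$ depend only on $\alpha$, $M$ and the grid. Set
\[
\tau=\sqrt{2(\alpha-1)\log n},\qquad \Lambda=n\|\beta\|_\infty+\sqrt{n\log n}.
\]
Call a feature \emph{small} if $|\beta_j|\le\sigma(\log n)^{1/4}/\sqrt n$, and \emph{large} otherwise. There are at most $M^2n/\sqrt{\log n}=o(n)$ large features. W.h.p.,
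\begin{equation}\label{eq:good}
\|\xi\|,\ \|y\|,\ \max_j\|x_j\|\le C\sqrt n,\qquad
\max_j\sup_{\theta\in\F^j}\|\theta\|\le\frac{1+o(1)}\tau,\qquad
\frac\Lambda3\le\lmax\le C\Lambda .
\end{equation}
The second bound is Lemma~\ref{lem:radius} with $G=p$ and $d=1$, where $t=z=(1+o(1))\tau$. That lemma does not involve $y$. The third follows from Lemma~\ref{lem:lmax}. For its lower half, the largest coefficient gives $\lmax\ge0.9n\|\beta\|_\infty-0.1\sqrt{n\log n}$, and the $p-o(n)$ small features give $\lmax\ge\sqrt{n\log n}$.

By \eqref{eq:split} and \eqref{eq:good}, uniformly over small $j$ and $\|h\|\le2/\tau$,
\begin{equation}\label{eq:small}
\ip{x_j}h=(1+o(1))\ip{g_j}h+o(1).
\end{equation}
Thus small features behave like irrelevant ones.

\subsection{Estimating the Correlation between Noise and Residual}

For a large feature, \eqref{eq:split} contributes the term $\beta_j\ip\xi{r^j(\nu)}$. We show that $\ip\xi{r^j(\nu)}$ cannot grow appreciably as $\nu$ decreases. We begin with bounds at a single value of $\nu$.

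\begin{lemma}\label{lem:noise}
Fix $\eta\in(0,1/2)$. W.h.p., for all $j$ and all $\nu\in[\lambda_K,\lmax]$,
\begin{enumerate}
\item[(i)] $-\eta n\le\ip\xi{r^j(\nu)}\le(1+\eta)n$;
\item[(ii)] if $\|\theta(\nu)\|\le(1-\eta)/\tau$, then $\ip\xi{r(\nu)}\ge(1-\eta)n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ball}, replacing $\nu$ by $\nu'>\nu$ moves each residual by at most $(\nu'/\nu-1)\|y\|$ and does not increase $\|\theta(\nu)\|$. We may therefore round $\nu$ up to a fine geometric net of $[a_K\Lambda/3,C\Lambda]$ with a bounded number of points. By \eqref{eq:good}, it suffices to prove the conclusions for one deterministic $\nu$ in this interval, with $o(n)$ in place of $\eta n$.

(i) Let $r_0^j=P_{\nu\F^j}(X\beta)$. Projections are monotone and nonexpansive, so
\[
0\le\ip\xi{r^j(\nu)-r_0^j}\le\|\xi\|^2=n+o(n).
\]
Each $r_0^j$ is independent of $\xi$ and has norm at most $\|X\beta\|=O(\sqrt n)$. Hence $\max_j|\ip\xi{r_0^j}|=O(\sqrt{n\log p})=o(n)$.

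(ii) Let $E=\{i:|\ip{x_i}{\theta(\nu)}|=1\}$. We first show that $|E|=o(n)$ under the hypothesis of (ii). Let $w$ be a solution at $\nu$. Its coordinates other than $i$ solve the reduced problem with response $y-w_ix_i$. Therefore $r(\nu)=P_{\nu\F^i}(y-w_ix_i)$, and $\|r(\nu)-r^i(\nu)\|\le|w_i|\,\|x_i\|$. Since $\nu\|w\|_1\le\|y\|^2/2$,
\[
\sum_i\|\theta(\nu)-\theta^i(\nu)\|\le\frac{\|y\|^2\max_i\|x_i\|}{2\nu^2}=O\Big(\frac{\sqrt n}{\log n}\Big).
\]
So all but $O(\sqrt n)$ indices satisfy $\|\theta^i(\nu)\|\le(1-\eta/2)/\tau$. If such an index is small and lies in $E$, then Lemma~\ref{lem:loo} and \eqref{eq:small} give
\[
|\ip{g_i}{\theta^i(\nu)}|>(1+\eta/4)\,\tau\,\|\theta^i(\nu)\| .
\]
By Lemma~\ref{lem:gj}, the expected number of indices satisfying this inequality is at most $pn^{-(1+\eta/4)^2(\alpha-1)}=o(n)$. There are $o(n)$ large features, so Markov's inequality gives $|E|=o(n)$.

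Next, condition on $X$ and regard $r(\nu)$ as a 1-Lipschitz function $f(\xi)$. The second-order Stein identity \cite{bz} states that
\[
\EE\big(\ip\xi f-\operatorname{div}f\big)^2=\EE\|f\|^2+\EE\operatorname{tr}\big((\nabla f)^2\big).
\]
After averaging over $X$, the right side is at most $\EE\|y\|^2+n=O(n)$. Hence $\ip\xi f=\operatorname{div}f+o(n)$. The fit $y-r(\nu)$ is also 1-Lipschitz in $\xi$. By \eqref{eq:kkt} and the continuity of the projection, it stays locally in the span of $\{x_i:i\in E\}$. Its divergence is therefore at most $|E|$. Thus $\operatorname{div}f\ge n-|E|$ almost everywhere, which proves (ii).
\end{proof}

When the hypothesis of (ii) fails, the dual solution already has nearly the largest feasible norm. The variational inequalities then leave it almost no room to move.

\begin{lemma}\label{lem:mono}
Fix $\eta\in(0,1/2)$. W.h.p., for every step and every $j$ with $\theta^j(\lambda')=\theta(\lambda')$,
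\[
\ip\xi{r^j(\lambda')-r^j(\lambda)}\ge-C\sqrt\eta\,n .
\]
\end{lemma}

\begin{proof}
If $\|\theta(\lambda')\|\le(1-\eta)/\tau$, Lemma~\ref{lem:noise} bounds the left side below by $-2\eta n$. Otherwise, \eqref{eq:good} and Lemma~\ref{lem:ball}(ii) give
\[
\|\theta^j(\lambda)-\theta^j(\lambda')\|^2\le\frac{(1+\eta)^2-(1-\eta)^2}{\tau^2}=\frac{4\eta}{\tau^2}.
\]
Moreover $\lambda\le\lambda'\le\|y\|/\|\theta(\lambda')\|\le2\tau\|y\|$. We have
\[
r^j(\lambda')-r^j(\lambda)=(1-\rho)\,r^j(\lambda')-\lambda\big(\theta^j(\lambda)-\theta^j(\lambda')\big).
\]
By Lemma~\ref{lem:noise}(i), the inner product with $\xi$ is at least $-\eta n-4\sqrt\eta\,\|\xi\|\|y\|$.
\end{proof}

\subsection{Bounding the Number of Errors}

We can now count the errors on all features.

\begin{theorem}\label{thm:all}
Assume \eqref{eq:model} with $\alpha>1$, and let $\epsilon>0$. W.h.p., over the whole grid, the rule makes at most $n^{9-8\alpha+\epsilon}$ errors on small features and at most $n^{2-\alpha+\epsilon}$ errors in total.
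\end{theorem}

\begin{proof}
Fix a small $\eta>0$ and a step. Let $\mathcal A$ be the event on which \eqref{eq:good} and the conclusions of Lemmas~\ref{lem:noise} and~\ref{lem:mono} hold. We show that on $\mathcal A$ each error implies an event of the form in Lemma~\ref{lem:gj}.

Let $j$ be small. By \eqref{eq:three}, \eqref{eq:small} and Lemma~\ref{lem:ball}(i), an error implies $|\ip{g_j}{m^j}|>(3-\eta)\tau\|m^j\|$. The expected number of such errors on $\mathcal A$ is at most
\[
p\,n^{-(3-\eta)^2(\alpha-1)}\le n^{9-8\alpha+C\eta}.
\]

Let $j$ be large, and let $\zeta$ be the sign of $\ip{x_j}{\theta^j(\lambda)}$. By \eqref{eq:error}, an error implies
\begin{equation}\label{eq:two}
\zeta\ip{x_j}{\theta^j(\lambda)}\ge1,\qquad \zeta\ip{x_j}{u^j}<\frac{(2\lambda-\lambda')-\lambda}{\lambda'-\lambda}=-1 .
\end{equation}
By \eqref{eq:good}, both $\lambda$ and $\lambda'-\lambda$ are at least $n|\beta_j|/C$. If $\zeta\beta_j<0$, Lemma~\ref{lem:noise}(i) gives $\zeta\beta_j\ip\xi{\theta^j(\lambda)}\le C\eta$. If $\zeta\beta_j>0$, Lemma~\ref{lem:mono} applies by Theorem~\ref{thm:three} and gives $\zeta\beta_j\ip\xi{u^j}\ge-C\sqrt\eta$.

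Substitute \eqref{eq:split} into the first inequality of \eqref{eq:two} in the first case, and into the second in the second case. Both $\theta^j(\lambda)$ and $u^j$ have norm at most $(1+\eta)/\tau$. So some $h\in\{\theta^j(\lambda),u^j\}$ satisfies
\[
|\ip{g_j}h|>\frac{(1-C\sqrt\eta)\,\tau}{\sqrt{1+\beta_j^2}}\,\|h\| .
\]
This has probability at most $2n^{-(\alpha-1)(1-C\sqrt\eta)^2/(1+\beta_j^2)}$. At most $M^2/\eta$ features have $\beta_j^2>\eta$, and w.h.p.\ none of them causes an error. The other $o(n)$ large features cause at most $n^{2-\alpha+C\sqrt\eta}$ errors on $\mathcal A$ in expectation.

Since $9-8\alpha<2-\alpha$ and $K$ is fixed, the theorem follows from Markov's inequality with $\eta$ small enough.
\end{proof}

\begin{corollary}\label{cor:safe}
Under \eqref{eq:model}, w.h.p.\ the rule makes no error if $\alpha>2$, or if $\alpha>9/8$ and all features are small. On this event, screening without any optimality check returns exact solutions on the whole grid.
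\end{corollary}

The second case covers dense signals, such as those whose nonzero coefficients have equal magnitude and occupy a fixed fraction of the features.

\begin{remark}
The rule also discards most features. By Lemma~\ref{lem:loo}, a retained feature has $|\ip{x_j}{\theta^j(\lambda')}|\ge2\rho-1$. For $\rho>1/2$, \eqref{eq:small} and Lemma~\ref{lem:gj} therefore show that w.h.p.\ at most $n^{1+\epsilon}(p/n)^{4\rho(1-\rho)}$ features are retained. On the glmnet grid, $4\rho(1-\rho)<0.18$.
\end{remark}

\section{Sharpness of the Two Thresholds}

In this section $p\ge n$ and $\alpha\ge1$. Fix $\gamma>\alpha-1$, and suppose that some step of the grid satisfies
\begin{equation}\label{eq:step}
\rho=\frac{a_k}{a_{k-1}}>\frac12,\qquad a_{k-1}<\frac1{2+\gamma^{-1/2}} .
\end{equation}
We construct signals that cause errors at this step.

\subsection{Constructing the Signal}

Choose constants $c,\sigma>0$ with $c+\sigma^2=1/(2\gamma)$, and $b'\in\{0,2\}$. Put $L=\sqrt{n\log n}$. Take disjoint sets $S$ and $W$ of sizes $\lfloor cn/\log n\rfloor$ and $\lfloor n/\log^2n\rfloor$. For a constant $b$ to be chosen, let
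\[
\beta_j=bL/n\ \ (j\in S),\qquad \beta_j=b'L/n\ \ (j\in W),\qquad \beta_j=0\ \text{ otherwise}.
\]
Then $\|\beta\|^2\to b^2c$, so \eqref{eq:model} holds for some $M$. With $v_b=\sqrt{b^2c+\sigma^2}$, Lemma~\ref{lem:lmax} shows that $\lmax/L$ converges in probability to
\[
\psi(b)=\max\{v_b\sqrt{2\alpha},\ b+v_b\sqrt2,\ b'+v_b\sqrt2\}.
\]
At $b=1/\rho$ we have $v_b\sqrt2\le\gamma^{-1/2}/\rho$. Also $\sqrt{\alpha/\gamma}\le1+\gamma^{-1/2}$. Hence $\psi(1/\rho)\le(2+\gamma^{-1/2})/\rho<1/a_k$ by \eqref{eq:step}. Since $\psi$ is continuous and tends to infinity, we can fix $b>1/\rho$ with $\psi(b)=1/a_k$. With this choice,
\begin{equation}\label{eq:scale}
\lambda=(1+o(1))L,\qquad \lambda'=(1+o(1))L/\rho .
\end{equation}

\subsection{Estimating the Dual Solutions}

Let $u_0=\frac1n\sum_{i\in S}x_i$. The next lemma locates all the relevant leave-one-out solutions at once.

\begin{lemma}\label{lem:locate}
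For $\nu\in\{\lambda,\lambda'\}$, we have $\max_{j\notin S}\|\theta^j(\nu)-u_0-\sigma\xi/\nu\|=o(1/\sqrt{\log n})$.
\end{lemma}

\begin{proof}
First let $\nu=\ell L$ with $\ell\in\{1,1/\rho\}$, and put $\theta_0=u_0+\sigma\xi/\nu$. Then
\begin{equation}\label{eq:theta0}
\|\theta_0\|^2=\frac{c+\sigma^2/\ell^2+o(1)}{\log n}\le\frac{1+o(1)}{2\gamma\log n}.
\end{equation}
We construct $\tilde\theta\in\F$ with $X_S\T\tilde\theta=\mathbf 1$ and $\|\tilde\theta-\theta_0\|=O(1/\log n)$.

The singular value bounds show that
\[
X_S\T\theta_0-\mathbf 1=(X_S\T X_S/n-I)\mathbf 1+\sigma X_S\T\xi/\nu
\]
has norm $O(\sqrt n/\log n)$. So the projection $\theta_1$ of $\theta_0$ onto $\{\theta:X_S\T\theta=\mathbf 1\}$ satisfies $\|\theta_1-\theta_0\|=O(1/\log n)$. It depends only on $(X_S,\xi)$, on which we now condition.

Choose $\delta\in(0,1)$ with $\alpha-(1-\delta)^2\gamma<1$, and let $\mathcal J=\{j\notin S:|\ip{x_j}{\theta_1}|>1-\delta\}$. By \eqref{eq:theta0} and Gaussian tail bounds, w.h.p.\ $|\mathcal J|\le n^{1-\delta'}$ for some fixed $\delta'>0$, and $\max_j|\ip{x_j}{\theta_1}|=O(1)$.

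Let $\mathcal V$ be the orthogonal complement of $\theta_1$ and the columns of $X_S$. It has dimension $n-o(n)$. The vectors $P_{\mathcal V}x_j$, $j\notin S$, are independent standard Gaussians in $\mathcal V$, and they are independent of the numbers $\ip{x_j}{\theta_1}$. Let $\Delta\in\mathcal V$ be the shortest vector with $\ip{x_j}\Delta=-\ip{x_j}{\theta_1}$ for all $j\in\mathcal J$. The singular value bounds give $\|\Delta\|=O(n^{-\delta'/2})$. For $j\notin S\cup\mathcal J$, the variable $\ip{x_j}\Delta$ is conditionally $N(0,\|\Delta\|^2)$. W.h.p.\ all of these are at most $\delta$ in absolute value. Thus $\tilde\theta=\theta_1+\Delta$ has the required properties.

Let $j\notin S$. Every $\theta\in\F^j$ satisfies $\ip{u_0}\theta\le|S|/n=\ip{u_0}{\tilde\theta}$. So $u_0$ is an outer normal to $\F^j$ at $\tilde\theta$, and $P_{\F^j}(\tilde\theta+xu_0)=\tilde\theta$ for all $x\ge0$. On the other hand,
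\[
y/\nu=\theta_0+(b/\ell-1)u_0+X_W\beta_W/\nu ,
\]
where $b/\ell>1$ and the last term has norm $O(1/\log n)$. Nonexpansiveness gives $\|\theta^j(\nu)-\tilde\theta\|=O(1/\log n)$, uniformly in $j\notin S$. This proves the claim for $\nu=\ell L$. It extends to $\lambda$ and $\lambda'$ by \eqref{eq:scale}, \eqref{eq:theta0} and Lemma~\ref{lem:ball}(ii)--(iii).
\end{proof}

For $j\notin S$ define $U_j=\ip{x_j}{u_0}$ and $V_j=(\sigma\ip{x_j}\xi+n\beta_j)/L$. These two numbers determine whether feature $j$ causes an error.

\begin{lemma}\label{lem:uv}
Uniformly over $j\notin S$,
\[
\ip{x_j}{\theta^j(\lambda)}=U_j+V_j+o(1),\qquad \ip{x_j}{\theta^j(\lambda')}=U_j+\rho V_j+o(1).
\]
\end{lemma}

\begin{proof}
Let $\nu\in\{\lambda,\lambda'\}$ and $D_j=\theta^j(\nu)-u_0-e_j/\nu$. Since $\|\beta_jx_j\|/\nu=O(n^{-1/2})$, Lemma~\ref{lem:locate} gives $\max_{j\notin S}\|D_j\|=o(1/\sqrt{\log n})$. Lemma~\ref{lem:gj} applies to $D_j$, so w.h.p.\ $|\ip{g_j}{D_j}|\le2\sqrt{\log p}\,\|D_j\|$ for all $j\notin S$. Also $|\beta_j|\,\|\xi\|=O(\sqrt{\log n})$. By \eqref{eq:split}, $\ip{x_j}{D_j}=o(1)$, that is,
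\[
\ip{x_j}{\theta^j(\nu)}=U_j+\frac{\sigma\ip{x_j}\xi+\beta_j\|x_j\|^2}\nu+o(1).
\]
Now use \eqref{eq:scale}, together with the uniform bounds $\|x_j\|^2=(1+o(1))n$ and $V_j=O(1)$.
\end{proof}

\subsection{The Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $p\ge n$, $p=n^{\alpha+o(1)}$, $\gamma>\alpha-1\ge0$ and $\epsilon>0$, and assume \eqref{eq:step}.
\begin{enumerate}
\item[(i)] If $9\gamma<\alpha$, there is a model \eqref{eq:model} in which the rule w.h.p.\ errs on at least $n^{\alpha-9\gamma-\epsilon}$ features with $\beta_j=0$.
\item[(ii)] If $\gamma<1$, there is a model \eqref{eq:model} in which the rule w.h.p.\ errs on at least $n^{1-\gamma-\epsilon}$ features with $\beta_j\ne0$.
\end{enumerate}
In both cases $\beta$ has $O(n/\log n)$ nonzero entries.
\end{theorem}

\begin{proof}
We may decrease $\epsilon$ so that the stated exponent is positive. Consider the open set
\[
\Omega=\{(U,V):U+V>1,\ |U+\rho V|<2\rho-1\}.
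\]
It contains $(-1-\delta,\ 2+\delta\frac{1+\rho}{2\rho})$ for all small $\delta>0$. Hence it contains closed discs $\mathcal D$ arbitrarily close to $(-1,2)$. Fix such a disc. By Lemma~\ref{lem:uv} and Theorem~\ref{thm:three}, w.h.p.\ every $j\notin S$ with $(U_j,V_j)\in\mathcal D$ causes an error.

Given $(X_S,\xi)$, the pairs $(U_j,V_j)$ are independent Gaussians with mean $(0,n\beta_j/L)$ and covariance $(\operatorname{diag}(c,\sigma^2)+o(1))/\log n$. If $\mathcal D$ is close enough to $(-1,2)$, integrating the density shows that w.h.p.
\[
\PP\big((U_j,V_j)\in\mathcal D\mid X_S,\xi\big)\ge n^{-I_j-\epsilon/3},\qquad
I_j=\frac1{2c}+\frac{(2-n\beta_j/L)^2}{2\sigma^2}.
\]
For (i), take $b'=0$, $c=1/(6\gamma)$ and $\sigma^2=1/(3\gamma)$. Then $I_j=3\gamma+6\gamma=9\gamma$ for all $p-o(n)$ features outside $S$. For (ii), take $b'=2$ and $\sigma$ so small that $1/(2c)\le\gamma+\epsilon/3$. Then $I_j\le\gamma+\epsilon/3$ for all $n^{1-o(1)}$ features in $W$. In each case the number of these pairs in $\mathcal D$ is conditionally binomial, with a mean that exceeds the stated bound by a positive power of $n$. Chebyshev's inequality completes the proof.
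\end{proof}

Combining the upper and lower bounds gives the two thresholds.

\begin{corollary}\label{cor:sharp}
Suppose the grid has a step with $a_{k-1}<1/5$ and $a_k>a_{k-1}/2$, and let $p\ge n$.
\begin{enumerate}
\item[(i)] If $\alpha>9/8$, then in every model \eqref{eq:model} there is w.h.p.\ no error on a feature with $\beta_j=0$. If $1\le\alpha<9/8$, then in some model such errors occur w.h.p.
\item[(ii)] If $\alpha>2$, then in every model \eqref{eq:model} there is w.h.p.\ no error. If $1\le\alpha<2$, then in some model errors occur w.h.p.
\end{enumerate}
If moreover $\alpha>1$ and $a_{k-1}\le1/(2+(\alpha-1)^{-1/2})$, then each of the exponents $9-8\alpha$ and $2-\alpha$ in Theorem~\ref{thm:all} is optimal whenever it is positive.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:all}. Since $a_{k-1}<1/5$, condition \eqref{eq:step} holds for all $\gamma$ above some number smaller than $1/9$. Apply Theorem~\ref{thm:lower} with $\gamma$ slightly below $\alpha/9$ for (i), and slightly below $1$ for (ii). For the last statement, let $\gamma$ decrease to $\alpha-1$.
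\end{proof}

The first hypothesis of Corollary~\ref{cor:sharp} holds for the glmnet grid and for the 91-point grid used in \cite{smin}.

\begin{remark}\label{rem:slope}
The unit slope bound fails even where the rule is correct. Let $\alpha>2$, and use the construction on a grid as in Corollary~\ref{cor:sharp}, with $b'=0$, $\sigma$ small and $\gamma$ close to $\alpha-1$. The open set $\{U<-1,\ |U+V|<1,\ |U+\rho V|<1\}$ contains discs arbitrarily close to $(-1,0)$. The count in the proof of Theorem~\ref{thm:lower} puts at least $n^{1-\epsilon}$ pairs $(U_j,V_j)$ in such a disc. By Lemmas~\ref{lem:loo} and~\ref{lem:uv}, these features are inactive at both $\lambda$ and $\lambda'$, and
\[
\frac{\ip{x_j}{r(\lambda')-r(\lambda)}}{\lambda'-\lambda}=U_j+o(1)<-1 .
\]
Nevertheless, by Corollary~\ref{cor:safe} the rule w.h.p.\ makes no error.
\end{remark}

\section{Conclusion}

We have determined when the sequential strong rule is correct for independent Gaussian features. The answer has two parts.

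First, the variational inequalities of safe screening show that an error requires three times the critical correlation. This gives the threshold $p=n^{9/8}$ for irrelevant features. The upper bound holds for every $\ell_1/\ell_q$ norm, with $p$ replaced by the number of irrelevant groups.

Second, a relevant feature can obtain part of this correlation from its own coefficient. For the Lasso this raises the threshold to $p=n^2$. Sparse signals show that neither exponent can be lowered.

Several cases remain open. We do not treat correlated designs, such as the equicorrelated ones simulated in \cite{strong}, or the boundary values $\alpha=9/8$ and $\alpha=2$. Theorem~\ref{thm:all} assumes a fixed grid and a bounded signal-to-noise ratio, whereas Theorem~\ref{thm:null} needs neither. It would also be useful to obtain constants that are informative at moderate sample sizes, and to extend the analysis to the logistic loss.

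\end{document}
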